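# When Average Accuracy Is Sufficient for Planning: A Dichotomy for Smooth Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics models are trained to be accurate on average, but a planner may steer into exactly the states where its model is wrong. This paper determines when average accuracy is nevertheless enough. We consider smooth control-affine systems with a fixed number of bounded inputs, an initial state with a density, Lipschitz semiconcave state costs, a fixed horizon and a small time step.

If the penalty on control effort is strongly convex, the regret of planning with a Lipschitz model of bounded error is at most linear in its average error plus an average curvature term. That term needs no labels and can be imposed as one *Sufficiently Accurate* constraint. The data need only cover open-loop trajectories, and apart from this coverage factor the constant is linear in the state dimension $n$. For every other Lipschitz convex penalty, the constant must be exponential in $n$.

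For two-layer cosine-network dynamics of bounded norm, Gaussian initial states and the penalty $|u|^\alpha$, we obtain a sample complexity dichotomy with no coverage assumption. If $1<\alpha\le2$, then $O(n^7\epsilon^{-4})$ passively collected transitions give expected regret $\epsilon$ against the globally optimal controller. If $\alpha=1$, if $\alpha>2$, or if there is no penalty, inverse-polynomial regret requires exponentially many transitions, even when they are chosen adaptively. The upper bounds are uniform in the time step, and the lower bounds use a step of order $1/n$.

## I. Introduction

A model-based controller is usually built in two stages. A model is fitted to sampled transitions by minimizing an average error, and a planner then optimizes a cost in that model. The two stages weight the state space differently, and in a deterministic system the difference can be extreme. Even for the scalar system $x_{t+1}=x_t+hu_t$ with $|u_t|\le1$, feedback can move every initial state onto a lattice in one step. The closed loop then lives on a set that the training data never sample.

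Zhang, Paternain and Ribeiro [1] proposed *Sufficiently Accurate* model learning to bring the two stages closer. It adds expectation constraints to the learning problem, such as bounds on the average error in chosen regions. Their theorem compares the optimal value of this learning problem with that of its empirical dual. It does not bound the cost of the resulting controller. They leave the choice of constraints open, and they note that the approach suits only some tasks. The underlying question is for which tasks, and with which constraints, accuracy in expectation is sufficient for planning.

Existing guarantees assume that the mismatch between the two stages is controlled, or they work around it. The batch bound of Ross and Bagnell [2] contains density ratios between the data and the trajectories of both the learned and the optimal controller. You et al. [3] show that the average error gives no bound once the planner leaves the support of the data. Stability results for data-driven Model Predictive Control (MPC) start from pointwise error bounds [4]. The exploration methods of [5], [6] use process noise and dynamics that are linear in known features. For neural network classes, Long and Han [7] explain that pointwise estimation suffers from the curse of dimensionality, and that the available results assume a finite concentration coefficient or fast spectral decay. Dong, Yang and Ma [8] show that global optimality can be statistically intractable for such classes, and they aim for local optimality instead.

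We show that for smooth control-affine systems with a random initial state, semiconcave state costs and a fixed horizon, the answer is decided by the penalty on control effort.

* With a strongly convex penalty and a small time step, one task-independent expectation constraint makes the average error of a Lipschitz model control the planning regret (Theorem 1). The data must cover open-loop trajectories, but nothing is assumed about closed-loop ones.
* With any other Lipschitz convex penalty, such a bound loses a factor exponential in the state dimension, whatever the training distribution (Theorem 2).
* For two-layer cosine-network dynamics of bounded norm with Gaussian initial states, open-loop coverage is automatic. A strongly convex penalty then allows near-optimal control from polynomially many passive samples (Theorem 3). With no penalty, or with $|u|$ or $|u|^4$, exponentially many are needed.

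The starting point is classical. Value functions of smooth control problems are semiconcave [9], and semiconcavity limits how fast an optimal flow compresses volume. This underlies the $L^1$ stability of Hamilton–Jacobi equations [10] and the density bounds of first-order mean field games [11], [12]. The closest use in control is by Kunisch and Vásquez-Varas [13]. They obtain $L^p$ performance bounds for smoothed feedback laws of a known system, with an exponential rate that grows with the state dimension.

Learning needs two further steps. We compare feedback with open-loop inputs, so that the state dimension drops out of the compression factor. We also extend the estimate to every controller, at a price equal to its regret. This extension lets us handle nonsmooth models, whose planners have no density bound. It also proves an inequality of the kind that is taken as an assumption in work on gap-dependent misspecification [14].

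Section II describes the planning problem and the constraint. Section III states the results. Sections IV and V prove Theorems 1 and 2, and Section VI concludes. The appendices contain the Jacobian estimate and the proof of Theorem 3.

## II. Planning with a Learned Model

Let $x_t\in\mathbb R^n$ be the state and $u_t\in U$ the input. The set $U\subset\mathbb R^p$ is compact and convex, has nonempty interior, and lies in the unit ball. The system is $x_{t+1}=f(x_t,u_t)$, where

$$
f(x,u)=x+h\big(a(x)+B(x)u\big)=x+hA(x)\bar u. \tag{1}
$$

Here $A=[a\;\,B]$ and $\bar u=(1,u)$, so $|\bar u|\le2$. The system runs for $T$ steps of length $h$, with $Th\le\tau$. A system that is not affine in its input also takes the form (1) if the input is appended to the state and its rate is used as the new input.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A function $V$ is *$L$-regular* if it is $L$-Lipschitz and $V(x)-\frac L2|x|^2$ is concave. Throughout, $M\ge1$ and $Mh\le1/4$.

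**Assumption 1 (System).** The map $A$ is $C^2$, and for all $x,z$,

$$
\|B(x)\|\le M,\qquad \|DA(x)z\|\le M|z|,\qquad \|D^2A(x)[z,z]\|\le M|z|^2.
$$

The initial state has a finite mean and a bounded, lower semicontinuous density $\rho_0$.

A controller $\pi$ is any Borel rule for choosing inputs. It may be randomized and may depend on the history. Its cost and regret are

$$
J(\pi)=\mathbb E_\pi\Big[h\sum_{t<T}\big(c_t(x_t)+r(u_t)\big)+c_T(x_T)\Big],\qquad \operatorname{Reg}(\pi)=J(\pi)-J^\star, \tag{2}
$$

where $J^\star=\min_\pi J(\pi)$. We call $r$ the *effort penalty*.

**Assumption 2 (Task).** The state costs $c_0,\dots,c_T$ are $M$-regular, and $r$ is convex and Lipschitz on $U$.

The state costs need not be convex, so the planning problem can have many local minima. The penalty is *$\eta$-strongly convex* if $r(u)-\frac\eta2|u|^2$ is convex, and *strongly convex* if this holds for some $\eta>0$.

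A model has the form $\phi(x,u)=x+h\hat A(x)\bar u$, and its error is $e_\phi(x)=\|\hat A(x)-A(x)\|$.

**Assumption 3 (Model).** The map $\hat A$ is $M$-Lipschitz, and $e_\phi\le M$.

The planner sets $\hat V_T=c_T$ and

$$
\hat V_t(x)=hc_t(x)+\min_{u\in U}\big[hr(u)+\hat V_{t+1}(\phi(x,u))\big]. \tag{3}
$$

The controller $\pi_\phi$ applies a Borel selection of minimizers of (3) at the measured state. This is MPC in the model, solved globally up to the final time and run on the true system.

To state our constraint, define the *curvature defect*

$$
d_\phi(x)=\inf_G\,\sup_{z\in\mathbb R^n}\Big\{\|\hat A(x+z)-\hat A(x)-Gz\|-M|z|^2\Big\}, \tag{4}
$$

where $G$ ranges over linear maps. The defect is nonnegative and convex in $\hat A$, and it depends on no labels. It is Borel, since rational $G$ suffice. It vanishes if $\hat A$ has a $2M$-Lipschitz derivative. Taking $G=DA(x)$ gives $d_\phi(x)\le2\sup_{|z|\le2}e_\phi(x+z)$. Thus a ReLU network that approximates $A$ uniformly has a small defect despite its kinks.

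Training states have density $\mu$, and training inputs are independent of them and uniform on $U$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. In the framework of [1], the learning problem we propose is

$$
\min_\phi\ \mathbb E\,\frac{|\phi(x,u)-f(x,u)|}{h}\qquad\text{s.t.}\quad \mathbb E\,d_\phi(x)\le\epsilon_c. \tag{5}
$$

**Assumption 4 (Data).** For every $x$, every coordinate vector $\mathbf e_i$ and every $s\in[0,1]$,

$$
\mu(x)\le\mu(x+s\mathbf e_i)+\mu(x-s\mathbf e_i).
$$

This holds for the uniform density on a closed box with sides of length at least 2. It also holds for the standard Gaussian, because $2\exp(-1/2)>1$.

It remains to say what the data must cover. Each map $f_u=f(\cdot,u)$ is a diffeomorphism, since $f_u-\mathrm{id}$ is $\frac12$-Lipschitz. Define the *open-loop envelope* by $m_0=\rho_0$ and

$$
m_{t+1}(y)=\sup_{u\in U}\frac{m_t(f_u^{-1}(y))}{\det Df_u(f_u^{-1}(y))},\qquad m=\frac1T\sum_{t<T}m_t. \tag{6}
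$$

Thus $m_t(y)$ is the largest density of $x_t$ at $y$ under an input sequence that does not depend on the state. It is bounded and lower semicontinuous. For $1\le q<\infty$, let $\kappa_q$ be the least constant such that

$$
\int g\,m\,\mathrm dx\le\kappa_q\|g\|_q\qquad\text{for all Borel } g\ge0. \tag{7}
$$

Note that $\kappa_q\le\kappa_1$, and that these constants involve neither the task nor the model.

**Example 1 (Uniform sampling).** Suppose that $\|A\|\le M$ and $\det Df_u\ge\exp(-\beta h)$ with $\beta\ge0$. Let $\rho_0$ be uniform on $(-\ell,\ell)^n$ with $\ell\ge1$. States move by at most $2M\tau$. If $\mu$ is uniform on $[-\ell-2M\tau,\ell+2M\tau]^n$, then

$$
\kappa_1\le\exp(\beta\tau)\,(1+2M\tau/\ell)^n.
$$

**Example 2 (Neural network dynamics).** Let $\mathcal N_n(R)$ be the class of Barron type [15] consisting of the maps

$$
A(x)=\sum_{j\ge1}C_j\cos(w_j^\top x+b_j),\qquad \sum_j\|C_j\|(1+|w_j|)^2\le R.
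$$

If $A,\hat A\in\mathcal N_n(R)$ and $M\ge2R$, the conditions on $A$ and $\hat A$ in Assumptions 1 and 3 hold, and $d_\phi=0$. If $\rho_0=\mu$ is the standard Gaussian, then in every dimension

$$
\kappa_2\le\exp(6R\tau+4R^2\tau^2). \tag{8}
$$

This is proved in Appendix B.

## III. Sufficiency of Average Accuracy

**Theorem 1.** *Let Assumptions 1–4 hold, and let $r$ be $\eta$-strongly convex. There are $h_0>0$ and $C<\infty$, depending only on $M,\eta,\tau,p$, such that for $h\le h_0$ and every $q\in[1,\infty)$ with $\kappa_q<\infty$,*

$$
\operatorname{Reg}(\pi_\phi)\le C\,n\,\kappa_q\big(\|e_\phi\|_q+\|d_\phi\|_q\big). \tag{9}
$$

*Proof.* See Section IV. ∎

The intuition is that gathering trajectories from a distance $\delta$ costs effort of order $\delta^2$. A smooth system offers a reward of at most the same order for doing so. Near-optimal controllers therefore cannot concentrate much more than open-loop inputs do. The constraint prevents the model from promising a larger reward.

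To apply the theorem to (5), note that $w\mapsto\mathbb E|w^\top\bar u|$ is a norm on $\mathbb R^{p+1}$. Testing against the leading left singular vector of a matrix $E$ then gives $\|E\|\le C_U\mathbb E|E\bar u|$, with $C_U$ depending only on $U$. Hence, under the hypotheses of the theorem, a feasible model with objective value $\epsilon$ has regret at most $Cn\kappa_1(C_U\epsilon+\epsilon_c)$. This holds however the model was found, and for all admissible tasks at once.

The next theorem shows that strong convexity and the curvature term are both needed. A *learner* knows the task and the class of systems. It queries $f$ exactly at adaptively chosen points, possibly at random, and returns a controller.

**Theorem 2.** *Let $r$ be convex and Lipschitz. There is $R_0$, depending only on the Lipschitz constant of $r$, such that the following holds for all large $k$. Let $n=k+2$ and $h=1/(6k)$. Let $\rho_0$ be as in Assumption 1, and let $\mu$ be any probability measure. Take $c_t=0$ for $t<T$, and let $c_T$ be the last coordinate of the state. All systems below belong to $\mathcal N_n(R_0)$ and have $\det Df_u=1$. All models satisfy Assumption 3 with $M=2R_0$.*

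*Suppose that $r$ is not strongly convex and $Th=1$.*

*(a) There are a model with $d_\phi=0$ and a system such that $\operatorname{Reg}(\pi_\phi)>0$ and, for all $q\in[1,\infty)$,*

$$
\operatorname{Reg}(\pi_\phi)\ge2^{(k-1)/q-3}\,\|e_\phi\|_q.
$$

*(b) There is $\epsilon_k>0$ such that every learner making at most $2^{k-4}$ queries has expected regret at least $\epsilon_k$ on some system. If $U$ is the unit ball, and $r=0$ or $r=|u|^\alpha$ with $\alpha=1$ or $\alpha>2$, then $\epsilon_k\ge k^{-c}$ for a constant $c=c(r)$.*

*Suppose instead that $r=|u|^2$ on the unit ball.*

*(c) For $Th=1$, there are a system and a model that agree outside a set of $\mu$-measure at most $2^{1-k}$, yet $\operatorname{Reg}(\pi_\phi)\ge2^{-13}k^{-12}$.*

*(d) For $Th=4k^9$, the conclusion of (b) holds with $\epsilon_k=1/8$.*

*Proof.* See Section V. ∎

Since $\mu$ is arbitrary, no reweighting of the data fixed in advance avoids (a) or (c). The models there satisfy every regional constraint $\mathbb E[e_\phi\mathbb I_S]\le\epsilon$ with $\epsilon\ge2^{1-k}$. Part (d) shows that the dependence on the horizon cannot be made polynomial.

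Theorem 1 converts regression guarantees into control guarantees. For Example 2 the result is as follows.

**Theorem 3.** *Let $A\in\mathcal N_n(R)$ with $M\ge2R$, let $\rho_0=\mu$ be the standard Gaussian, and let $h\le h_0(M,\eta,\tau,p)$. Observe $N$ independent transitions $x_i^+=f(x_i,u_i)+h\zeta_i$. The errors $\zeta_i$ are centered, independent of the $(x_i,u_i)$, and have coordinates of variance at most $\sigma^2$. Let $\hat A\in\mathcal N_n(R)$ minimize $\frac1{Nh^2}\sum_i|\phi(x_i,u_i)-x_i^+|^2$ to within $1/N$.*

*Then there is a random variable $Z$ such that $\operatorname{Reg}(\pi_\phi)\le Z$ for every task satisfying Assumption 2 with an $\eta$-strongly convex penalty, and*

$$
\mathbb EZ\le C\left(\frac{(1+\sigma)^2n^7}{N}\right)^{1/4},
$$

*where $C$ depends only on $M,\eta,\tau,U$.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Dichotomy).**

*(i) Fix $U$, a Lipschitz convex $r$, and $q\in[1,\infty)$. The penalty $r$ is strongly convex if and only if, for all $M$ and $\tau$, there is $h_0>0$ such that (9) holds under Assumptions 1–4 for $h\le h_0$, with some factor $\exp(o(n))$ in place of $Cn$.*

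*(ii) Let $U$ be the unit ball and $r=|u|^\alpha$ with $\alpha\ge1$. Fix $R\ge R_0$, $M\ge2R$ and $\tau=1$, and let $\rho_0$ be the standard Gaussian. Let $N(n,\epsilon)$ be the number of transitions needed for expected regret $\epsilon\le 1$, in the worst case over $\mathcal N_n(R)$, over $M$-regular state costs, and over time steps below a small constant.*

*If $1<\alpha\le2$, then $N(n,\epsilon)\le Cn^7\epsilon^{-4}$. For all other $\alpha$, and for $r=0$, there is $c$ such that $N(n,n^{-c})>2^{n-6}$ for all large $n$.*

*Proof.* One direction of (i) is Theorem 1. For the other, apply Theorem 2(a) with the densities of Example 1, taking $\ell=n$, $\beta=0$ and $\tau=1$. Then $\kappa_q\le\exp(2M)$. For (ii), the function $|u|^\alpha$ is $\alpha(\alpha-1)$-strongly convex on the unit ball when $1<\alpha\le2$, so Theorem 3 applies. The other cases follow from Theorem 2(b). ∎

## IV. Proof of Theorem 1

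For a controller $\pi$ run on the true system, write

$$
\langle\pi,g\rangle=h\sum_{t<T}\mathbb E_\pi\,g(x_t).
$$

Dynamic programming provides an optimal controller $\pi^\star$. We bound the regret by the model error along the trajectories of $\pi_\phi$ and $\pi^\star$, and then transfer both quantities to the data distribution.

### A. Error Along Trajectories

The first step is the usual simulation argument.

**Lemma 1.** *With $L_0=\exp(2M\tau)M(1+\tau)$,*

$$
\operatorname{Reg}(\pi_\phi)\le2L_0\big(\langle\pi_\phi,e_\phi\rangle+\langle\pi^\star,e_\phi\rangle\big).
$$

*Proof.* Each $\phi(\cdot,u)$ is $(1+2Mh)$-Lipschitz, so induction in (3) shows that every $\hat V_t$ is $L_0$-Lipschitz. Also $|\phi(x,u)-f(x,u)|\le2he_\phi(x)$. Hence the quantity

$$
h\big(c_t(x)+r(u)\big)+\hat V_{t+1}(f(x,u))-\hat V_t(x)
$$

is at least $-2L_0he_\phi(x)$ for every $u$. It is at most $2L_0he_\phi(x)$ for the input chosen by $\pi_\phi$. Summing along trajectories gives

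$$
J^\star\ge\mathbb E\hat V_0(x_0)-2L_0\langle\pi^\star,e_\phi\rangle,\qquad J(\pi_\phi)\le\mathbb E\hat V_0(x_0)+2L_0\langle\pi_\phi,e_\phi\rangle.
$$

Subtracting proves the lemma. ∎

### B. Concentration of Near-Optimal Controllers

The following theorem takes the place of a concentration coefficient. It says that a controller can concentrate much more than the open loop only by paying regret.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $r$ be $\eta$-strongly convex, and let $K>0$. Set*

$$
L=\exp(7M\tau)\big(M+\tau(M+K)\big),\qquad \Lambda=M^2L/\eta,\qquad \Gamma=\exp(5p\Lambda\tau).
$$

*Suppose that $h(M+\Lambda)\le1/4$. Then for every controller $\pi$ and every $g\ge0$ such that $-g$ is $K$-regular,*

$$
\langle\pi,g\rangle\le\operatorname{Reg}(\pi)+\Gamma\tau\int g\,m\,\mathrm dx. \tag{10}
$$

None of these constants depends on $n$ or $T$. The proof uses a one-step estimate.

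**Lemma 2.** *In the setting of Theorem 4, let $V$ be $L$-regular and let $\delta>0$. There is a Borel feedback $\mathsf u:\mathbb R^n\to U$ such that $\mathsf u(x)$ minimizes $hr(u)+V(f(x,u))$ to within $\delta$ for every $x$. Moreover, the map $F(x)=f(x,\mathsf u(x))$ satisfies*

$$
\int_{F^{-1}(E)}m_t\,\mathrm dx\le\exp(5p\Lambda h)\int_Em_{t+1}\,\mathrm dy \tag{11}
$$

*for every $t$ and every Borel set $E$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* We offer $g$ as an extra reward and consider the perturbed cost $J(\pi)-\langle\pi,g\rangle$. Its value functions are $V_T=c_T$ and

$$
V_t(x)=h\big(c_t(x)-g(x)\big)+\min_{u\in U}\big[hr(u)+V_{t+1}(f(x,u))\big].
$$

We first check that they are $L$-regular. Suppose $V$ is $L'$-regular, and let $\lambda$ be a supergradient of $V$ at $f_u(x)$, so $|\lambda|\le L'$. The map $f_u$ is $(1+2Mh)$-Lipschitz and differs from its linearization by at most $Mh|z|^2$. Therefore

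$$
V(f_u(x+z))\le V(f_u(x))+\lambda^\top Df_u(x)z+\frac{L'}2\big[(1+2Mh)^2+2Mh\big]|z|^2.
$$

The bracket is at most $1+7Mh$, so $V\circ f_u$ is $(1+7Mh)L'$-regular. Regularity constants add under sums and are preserved under minima. Thus $V_t$ is $L_t$-regular, where $L_T=M$ and $L_t=(1+7Mh)L_{t+1}+h(M+K)$. All these constants are at most $L$.

Let $\pi^\delta$ use at time $t$ the feedback that Lemma 2 gives for $V_{t+1}$. This controller is $T\delta$-optimal for the perturbed cost. By (11) and induction, the law of its state $x_t$ is at most $\Gamma m_t\,\mathrm dx$. Hence, for every controller $\pi$,

$$
J(\pi)-\langle\pi,g\rangle\ \ge\ J(\pi^\delta)-\langle\pi^\delta,g\rangle-T\delta\ \ge\ J^\star-\Gamma\tau\int g\,m\,\mathrm dx-T\delta.
$$

Letting $\delta\to0$ gives (10). ∎

### C. From Local Worst-Case Error to Average Error

The function $-e_\phi$ need not be regular, so we replace $e_\phi$ by its sup-convolution

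$$
e^\sharp(x)=\sup_y\big\{e_\phi(y)-3M|y-x|^2\big\}.
$$

The same transform is used as a loss in Wasserstein adversarial training [16]. We have $e_\phi\le e^\sharp\le M$. The function $e^\sharp+3M|x|^2$ is a supremum of affine functions, so it is convex. The supremum defining $e^\sharp(x)$ is attained within distance $1/\sqrt3$ of $x$, which makes $e^\sharp$ Lipschitz with constant at most $6M$. Thus $-e^\sharp$ is $6M$-regular.

The next lemma is an inequality of Gagliardo–Nirenberg type that needs no derivatives of the model.

**Lemma 3.** *For every $q\in[1,\infty)$, we have $\|e^\sharp\|_q\le13n\big(\|e_\phi\|_q+\|d_\phi\|_q\big)$.*

*Proof.* Fix $x$ and a linear map $G$. Let $b$ be the sum of $e_\phi(x)$ and the supremum in (4) for this $G$. Put $G'=G-DA(x)$ and $\gamma_i=\|G'\mathbf e_i\|$. Taylor's theorem for $A$ gives

$$
\big|\,e_\phi(x+z)-\|G'z\|\,\big|\le b+2M|z|^2\qquad\text{for all } z. \tag{12}
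$$

Since $\|G'z\|\le(\sum_i\gamma_i^2)^{1/2}|z|$, it follows that

$$
e^\sharp(x)\le b+\sup_z\big\{\|G'z\|-M|z|^2\big\}\le b+\sum_i\frac{\gamma_i^2}{4M}. \tag{13}
$$

A large $\gamma_i$ forces a large error at many points on the $i$th coordinate line. Define

$$
\Sigma_i(x)=\big\{s>0:\ e_\phi(x\pm\sqrt s\,\mathbf e_i)\ge Ms\ \text{ for both signs}\big\}.
$$

This set lies in $(0,1]$ because $e_\phi\le M$. If $s>0$ and $b/M\le s\le(\gamma_i/4M)^2$, then (12) gives

$$
e_\phi(x\pm\sqrt s\,\mathbf e_i)\ge\gamma_i\sqrt s-b-2Ms\ge Ms.
$$

Hence $(\gamma_i/4M)^2\le b/M+|\Sigma_i(x)|$, where $|\Sigma_i(x)|$ is the Lebesgue measure. Substituting in (13) and taking the infimum over $G$ yields

$$
e^\sharp(x)\le(4n+1)\big(e_\phi(x)+d_\phi(x)\big)+4M\sum_i|\Sigma_i(x)|. \tag{14}
$$

By Assumption 4 and translation,

$$
\mu\{x:s\in\Sigma_i(x)\}\le2\,\mu\{e_\phi\ge Ms\}.
$$

Every measurable $\Sigma\subset(0,\infty)$ satisfies $|\Sigma|^q\le\int_\Sigma qs^{q-1}\mathrm ds$. Fubini's theorem therefore gives

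$$
\int|\Sigma_i(x)|^q\mu(x)\,\mathrm dx\le2\int_0^\infty qs^{q-1}\mu\{e_\phi\ge Ms\}\,\mathrm ds=\frac{2\|e_\phi\|_q^q}{M^q}.
$$

The last term of (14) thus has norm at most $8n\|e_\phi\|_q$, and the lemma follows. ∎

### D. Combined Bound

Take $g=4L_0e^\sharp$ and $K=24L_0M$, with $L_0$ from Lemma 1. Set $h_0=1/(4(M+\Lambda))$. Apply Lemma 1, and then Theorem 4 to both $\pi_\phi$ and $\pi^\star$:

$$
\operatorname{Reg}(\pi_\phi)\le\tfrac12\langle\pi_\phi,g\rangle+\tfrac12\langle\pi^\star,g\rangle\le\tfrac12\operatorname{Reg}(\pi_\phi)+\Gamma\tau\int g\,m\,\mathrm dx.
$$

The regret is finite, so

$$
\operatorname{Reg}(\pi_\phi)\le8L_0\Gamma\tau\int e^\sharp\,m\,\mathrm dx. \tag{15}
$$

By (7) and Lemma 3, this proves (9) with $C=104L_0\Gamma\tau$. ∎

Inequality (15) also gives guidance on regional weights. The open-loop envelope is a sufficient weighting of $e^\sharp$ for every admissible task.

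## V. Proof of Theorem 2

The construction lets one input direction steer $k$ coordinates onto one of $2^k$ lattices. A small reward is hidden near one of these lattices.

### A. The Systems

Let $\chi$ be the 1-periodic autocorrelation of a nonnegative smooth bump supported in $(-1/16,1/16)$, normalized so that $\chi(0)=1$. Then $0\le\chi\le1$, and $\chi$ vanishes at distance $1/8$ or more from $\mathbb Z$. Its Fourier coefficients form a symmetric probability distribution on $\mathbb Z$ with finite variance.

For $\omega\ge1$ and $\theta\in\{0,\frac12\}^k$, define on $\mathbb R^k$

$$
\psi_\theta(y)=\prod_{j=1}^k\chi(\omega y_j-\theta_j)=\mathbb E\cos\big(2\pi X^\top(\omega y-\theta)\big),
$$

where $X$ has independent coordinates with that distribution. The sets $S_\theta=\{\psi_\theta>0\}$ are pairwise disjoint. For an absolute constant $C_\chi$, the weighted coefficient sum of $\psi_\theta$ in the sense of Example 2 is at most

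$$
\mathbb E(1+2\pi\omega|X|)^2\le C_\chi k\omega^2,
$$

and the Lipschitz constant of $\psi_\theta$ is at most $C_\chi k\omega$.

Choose $u^\circ\in U$, a unit vector $v$, and a subgradient $\xi$ of $r$ at $u^\circ$ with $|\xi|\le\operatorname{Lip}(r)$. Such a subgradient exists because $r$ has a convex extension to $\mathbb R^p$ with the same Lipschitz constant. On states $(s,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R$, *system $\theta$* is

$$
\begin{aligned}
s^+&=s+h,\\
y_j^+&=y_j+hk^{-3}\cos(4\pi js)\,v^\top(u-u^\circ),\qquad j=1,\dots,k,\\
z^+&=z-h\,\xi^\top(u-u^\circ)-h\gamma\,\psi_\theta(y).
\end{aligned} \tag{16}
$$

The *null system* is obtained by setting $\gamma=0$. The Jacobians are triangular with unit diagonal. The sum $k^{-3}\sum_{j\le k}(1+4\pi j)^2$ is bounded in $k$. Hence, for a suitable $R_0\ge1$, these systems lie in $\mathcal N_n(R_0)$ whenever $\gamma\le1/(k\omega^2)$. Their maps $A$ are $R_0$-Lipschitz whenever $\gamma\le1/(k\omega)$.

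Put $\tilde r(u)=r(u)-r(u^\circ)-\xi^\top(u-u^\circ)\ge0$. The cost of a trajectory is $z_0+Th\,r(u^\circ)$ plus the *net cost*

$$
h\sum_{t<T}\big(\tilde r(u_t)-\gamma\psi_\theta(y_t)\big). \tag{17}
$$

### B. Steering and Hiding

Since $h=1/(6k)$, discrete Fourier orthogonality gives, for every $s_0$ and $1\le i,j\le k$,

$$
h\sum_{t<3k}\cos(4\pi is_t)\cos(4\pi js_t)=\tfrac14\,\mathbb I_{\{i=j\}}.
$$

Given $y_0$ and $\theta$, choose $\Delta\in\mathbb R^k$ with $|\Delta_j|\le1/(2\omega)$ and $\psi_\theta(y_0+\Delta)=1$. Apply the inputs $u_t=u^\circ+\lambda_tv$, where

$$
\lambda_t=4k^3\sum_j\Delta_j\cos(4\pi js_t)\ \ \text{for } t<3k,\qquad \lambda_t=0\ \ \text{afterwards}. \tag{18}
$$

Then $|\lambda_t|\le2k^4/\omega$, and $y_t=y_0+\Delta$ for $t\ge3k$. If these inputs lie in $U$, the net cost is at most

$$
\tfrac12\max_{|\lambda|\le2k^4/\omega}\tilde r(u^\circ+\lambda v)-\gamma\big(Th-\tfrac12\big). \tag{19}
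$$

Now consider a learner that makes at most $N$ queries. Fix its random choices and the initial state, and run the learner and its controller on the null system. The queries and the states $x_0,\dots,x_{T-1}$ meet at most $N+T$ of the sets $S_\theta$. For every other $\theta$, the run on system $\theta$ is identical, so its net cost is nonnegative. The net cost is always at least $-\gamma Th$. Averaged over $\theta$, the learner's expected net cost is therefore at least

$$
-\gamma\,Th\,(N+T)\,2^{-k}. \tag{20}
$$

### C. Penalties That Are Not Strongly Convex

Let $T=6k$. The continuous function $r(u)-|u|^2/(16k^9)$ is not convex, so it is not midpoint convex. Thus there are $u^\circ$, a unit vector $v$ and $\delta\in(0,1]$ such that $u^\circ\pm\delta v\in U$ and

$$
r(u^\circ+\delta v)+r(u^\circ-\delta v)-2r(u^\circ)\le\frac{\delta^2}{8k^9}. \tag{21}
$$

Set $\omega=2k^4/\delta$ and $\gamma=1/(k\omega^2)=\delta^2/(4k^9)$. By (21), the nonnegative values of $\tilde r$ at the two endpoints sum to at most $\gamma/2$. By convexity, $\tilde r\le\gamma/2$ on the whole segment. The inputs (18) stay on this segment, so by (19) the optimal net cost is at most $-\gamma/4$.

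*Proof of (b).* If $N\le2^{k-4}$ and $k\ge10$, then $(N+T)2^{-k}\le1/8$. By (20), some $\theta$ gives expected regret at least $\epsilon_k=\gamma/8$.

For $r=0$ or $r=|u|$, condition (21) holds with $u^\circ=v/2$ and $\delta=1/2$. For $r=|u|^\alpha$ with $\alpha>2$, it holds with $u^\circ=0$ and $\delta=(16k^9)^{-1/(\alpha-2)}$. In each case $\epsilon_k\ge k^{-c}$. ∎

*Proof of (a).* Use the null system as the model, so $d_\phi=0$, and fix any selection of minimizers for $\pi_\phi$. Let $P_\theta$ be the probability that $\pi_\phi$, run on the null system, meets $S_\theta$ before time $T$. Then $\sum_\theta P_\theta\le T$ and $\sum_\theta\mu\{y\in S_\theta\}\le1$. Hence some $\theta$ satisfies

$$
P_\theta/T+\mu\{y\in S_\theta\}\le2^{1-k}.
$$

For $k\ge10$ this gives $P_\theta\le1/8$. On system $\theta$ the regret is at least $\gamma/4-\gamma P_\theta\ge\gamma/8$. Meanwhile $e_\phi=\gamma\psi_\theta$, so $\|e_\phi\|_q\le\gamma2^{(1-k)/q}$. ∎

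### D. The Quadratic Penalty

Let $r=|u|^2$, and take $u^\circ=0$ and $\xi=0$.

*Proof of (c).* Let the null system be the truth. Let the model be system $\theta$ with $\omega=8k^9$ and $\gamma=1/(k\omega)$. By (19), the optimal net cost in the model is at most $2k^8/\omega^2-\gamma/2=-\gamma/4$ from every initial state. Every input sequence that is optimal in the model therefore visits $S_\theta$.

The minimizers in (3) do not depend on $z$, and $(s,y)$ evolves identically in the model and the true system. So the inputs applied by $\pi_\phi$ are optimal in the model, and the true trajectory visits $S_\theta$. There is no true reward, so the regret equals the expected effort. By (16) and the Cauchy–Schwarz inequality,

$$
h\sum_{t<T}|u_t|^2\ge k^6\max_t|y_{t,1}-y_{0,1}|^2.
$$

The two sets $\{y_1:\chi(\omega y_1-\theta_1)>0\}$, for $\theta_1=0$ and $\theta_1=\frac12$, are at distance at least $1/(4\omega)$. Choose $\theta_1$ so that, with probability at least $1/2$, the point $y_{0,1}$ is at distance at least $1/(8\omega)$ from the corresponding set. Then

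$$
\operatorname{Reg}(\pi_\phi)\ge\frac{k^6}{128\,\omega^2}=2^{-13}k^{-12}.
$$

By disjointness, the other coordinates of $\theta$ can be chosen so that $\mu\{y\in S_\theta\}\le2^{1-k}$. ∎

*Proof of (d).* Take $\omega=2k^4$, $\gamma=1/(4k^9)$ and $T=24k^{10}$, so that $\gamma Th=1$. By (19), the optimal net cost is at most $\frac12-1+\frac\gamma2\le-\frac14$. For large $k$ and $N\le2^{k-4}$, the bound (20) is at least $-1/8$. Some $\theta$ therefore gives expected regret at least $1/8$. ∎

## VI. Conclusion

For smooth control-affine systems with a random initial state, regular state costs and a fixed horizon, strong convexity of the effort penalty decides whether average accuracy is sufficient for planning in high dimension. When it holds, open-loop coverage and one curvature constraint are enough. For the other power penalties, no choice of constraints, data or algorithm avoids exponential sample complexity in the worst case.

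These results concern accuracy and sample size. They do not make global planning, network training or the evaluation of (4) computationally easy. The constant in Theorem 1 grows doubly exponentially with the horizon, while Theorem 2(d) only rules out polynomial growth. Dry friction, impacts, state constraints and costs with a kink at the goal fall outside our assumptions. Each of them can concentrate trajectories, and each appears in the experiments of [1], so they are natural settings for a theory of regional constraints.

## Appendix A: Proof of Lemma 2

**Smoothing.** Let $W$ be a mollification of $V$ with $|W-V|\le\delta/4$. Then $|\nabla W|\le L$ and $\nabla^2W\preceq LI$.

Let $H_0(\xi)=\max_{u\in U}[\xi^\top u-r(u)]$. Its gradient takes values in $U$ and is $1/\eta$-Lipschitz. Let $H$ be the convolution of $H_0$ with a Gaussian narrow enough that $h|H-H_0|\le\delta/4$. Then $H$ is smooth, $\nabla H$ takes values in $U$, and

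$$
0\prec\nabla^2H\preceq I/\eta.
$$

To see the strict inequality, suppose $w^\top\nabla^2H(\xi)w=0$ for some $\xi$ and some $w\ne0$. The Gaussian is positive everywhere, so $w^\top\nabla^2H_0w=0$ almost everywhere. Then $H_0$ is affine along every line parallel to $w$. But $U$ has nonempty interior, so $H_0(tw)+H_0(-tw)\to\infty$ as $t\to\infty$, a contradiction.

Let $r_\delta$ be the convex conjugate of $H$. It is lower semicontinuous and infinite outside $U$, and $h|r_\delta-r|\le\delta/4$ on $U$. A lower semicontinuous function on $\mathbb R^n\times U$, with $U$ compact, has a Borel selection of minimizers over $U$ [17, Proposition 7.33]. Let $\mathsf u(x)$ be such a minimizer of

$$
hr_\delta(u)+W(f(x,u)). \tag{22}
$$

It minimizes the original objective to within $\delta$.

**Optimality conditions.** Fix $x$, and put $u=\mathsf u(x)$, $y=F(x)$ and $B=B(x)$. The first-order condition for (22) says that $\xi=-B^\top\nabla W(y)$ is a subgradient of $r_\delta$ at $u$. Equivalently,

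$$
u=v(x,y),\qquad\text{where}\quad v(x,y)=\nabla H\big(-B(x)^\top\nabla W(y)\big).
$$

Let $S=\nabla^2H(\xi)$. Since $\nabla H$ is a local diffeomorphism, $r_\delta$ is smooth near $u$, with Hessian $S^{-1}$ at $u$. The second-order condition is $S^{-1}+hB^\top\nabla^2W(y)B\succeq0$. Together with $\nabla^2W\preceq LI$, it gives

$$
0\preceq I_p+hS^{1/2}B^\top\nabla^2W(y)BS^{1/2}\preceq(1+h\Lambda)I_p. \tag{23}
$$

**A smooth inverse.** The map $v$ is $C^1$, and the operator norm of $D_xv$ is at most $ML/\eta$. For each $y\in\mathbb R^n$, the map

$$
x\mapsto y-h\big(a(x)+B(x)v(x,y)\big)
$$

is therefore a contraction, with constant $h(2M+\Lambda)\le1/2$. Call its fixed point $\Psi(y)$. The implicit function theorem shows that $\Psi$ is $C^1$. The first-order condition shows that $\Psi(F(x))=x$ for every $x$.

**The determinant.** Differentiate the identity $y=f(\Psi(y),v(\Psi(y),y))$ at a point $y=F(x)$. With $P=Df_u(x)$, we get

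$$
(P+hBD_xv)\,D\Psi(y)=I_n+hBSB^\top\nabla^2W(y).
$$

We use the identity $\det(I+XY)=\det(I+YX)$ to reduce both feedback terms to dimension $p$. By (23), the determinant of the right side lies in $[0,(1+h\Lambda)^p]$. On the left,

$$
\det(P+hBD_xv)=\det P\cdot\det(I_p+hD_xv\,P^{-1}B).
$$

The operator norm of $P^{-1}$ is at most 2, so that of $hD_xv\,P^{-1}B$ is at most $2h\Lambda\le1/2$. The last determinant is thus at least $(1-2h\Lambda)^p\ge\exp(-4p\Lambda h)$. It follows that

$$
|\det D\Psi(y)|\le\frac{\exp(5p\Lambda h)}{\det Df_u(x)}.
$$

Since $x=f_u^{-1}(y)$, definition (6) gives

$$
m_t(\Psi(y))\,|\det D\Psi(y)|\le\exp(5p\Lambda h)\,m_{t+1}(y) \tag{24}
$$

for every $y$ in the range $\mathcal Y$ of $F$.

The set $\mathcal Y=\{y:F(\Psi(y))=y\}$ is Borel, $\Psi$ is injective on it, and $F^{-1}(E)=\Psi(E\cap\mathcal Y)$. The area formula gives

$$
\int_{F^{-1}(E)}m_t\,\mathrm dx=\int_{E\cap\mathcal Y}m_t(\Psi(y))\,|\det D\Psi(y)|\,\mathrm dy.
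$$

Together with (24), this proves (11). ∎

## Appendix B: Neural Network Dynamics

### A. Proof of (8)

Write $Df_u=I+hQ$. The matrix $Q$ is a sum of rank-one matrices with norms at most $2\|C_j\||w_j|$, so its nuclear norm is at most $2R$. Its eigenvalues therefore satisfy $\sum_i|\lambda_i|\le2R$, and

$$
\det Df_u\ge\prod_i(1-h|\lambda_i|)\ge\exp(-4Rh).
$$

Let $\Theta(y)=\sum_j|C_j^\top y|$. For any trajectory from $x_0$ to $x_t=y$,

$$
\tfrac12\big(|y|^2-|x_0|^2\big)\le y^\top(y-x_0)=h\sum_{i<t}y^\top A(x_i)\bar u_i\le2\tau\Theta(y).
$$

Hence $m/\mu\le\exp(4R\tau+2\tau\Theta)$. The function $\Theta$ is $R$-Lipschitz and has Gaussian mean at most $R$. Gaussian concentration gives $\mathbb E\exp(s\Theta)\le\exp(sR+s^2R^2/2)$ for $s\ge0$. Since $\kappa_2\le\|m/\mu\|_2$, taking $s=4\tau$ proves (8). ∎

### B. Proof of Theorem 3

What remains is a standard regression estimate. Each coordinate of $(\hat A-A)(x)\bar u$ belongs to the class $\mathcal G$ of functions

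$$
g(x,u)=\sum_jv_j^\top\bar u\,\cos(w_j^\top x+b_j),\qquad \sum_j|v_j|(1+|w_j|)^2\le2R.
$$

These functions are bounded by $4R$. Let $\varepsilon_i$ be independent random signs. We use the contraction principle [18, Theorem 4.12]: if the $\varphi_i$ are 1-Lipschitz and vanish at zero, then for every bounded set of vectors $t$,

$$
\mathbb E\sup_t\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\varepsilon_it_i\Big|.
$$

Let $\xi_i$ be multipliers independent of the $(x_i,u_i)$ and the signs, with $\mathbb E\xi_i^2\le s^2$. Expand $\cos(w^\top x+b)$ in the functions $1$, $\cos(w^\top x)-1$ and $\sin(w^\top x)$, and apply contraction with $t_i=\xi_iw^\top x_i$. For each component $l$ of $\bar u$ and each $j\ge0$, this gives

$$
\mathbb E\sup_{|w|\le2^j,\ b}\Big|\frac1N\sum_i\varepsilon_i\xi_i\bar u_{i,l}\cos(w^\top x_i+b)\Big|\le C2^js\sqrt{n/N}.
$$

On the shell $2^{j-1}<|w|\le2^j$ we have $(1+|w|)^{-2}\le4^{1-j}$. Summing over the unit ball, the shells and the components yields

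$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_i\varepsilon_i\xi_i\,g(x_i,u_i)\Big|\le Cs\sqrt{n/N}. \tag{25}
$$

Put $E=\hat A-A$. Comparing the training loss of $\hat A$ with that of $A$ gives

$$
\frac1N\sum_i|E(x_i)\bar u_i|^2\le\frac2N\sum_i\zeta_i^\top E(x_i)\bar u_i+\frac1N.
$$

Apply symmetrization and (25) to each of the $n$ coordinates. The right side then has expectation at most $C\sigma n^{3/2}N^{-1/2}+1/N$.

Next apply symmetrization, contraction for the square on $[-4R,4R]$, and (25) with $\xi_i=1$. This shows that the left side differs from its population value by at most $Cn^{3/2}N^{-1/2}$ in expectation. The matrix $\mathbb E[\bar u\bar u^\top]$ is positive definite, so the population value is at least a constant times $\|e_\phi\|_2^2$. Hence

$$
\mathbb E\|e_\phi\|_2^2\le C(1+\sigma)\,n^{3/2}N^{-1/2}.
$$

Since $d_\phi=0$, Theorem 1 with $q=2$ and the bound (8) allow us to take $Z=Cn\|e_\phi\|_2$. Jensen's inequality completes the proof. ∎

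## References

[1] C. Zhang, S. Paternain, and A. Ribeiro, "Sufficiently accurate model learning for planning," arXiv:2102.06099, 2021.

[2] S. Ross and J. A. Bagnell, "Agnostic system identification for model-based reinforcement learning," in *ICML*, 2012.

[3] H. You et al., "A control theory of predictability in latent world models," arXiv:2607.10362, 2026.

[4] L. Bold, I. Schimperna, K. Worthmann, and J. Köhler, "Exponential stability of data-driven nonlinear MPC based on input/output models," arXiv:2603.16808, 2026.

[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," in *NeurIPS*, 2020.

[6] A. Wagenmaker, G. Shi, and K. Jamieson, "Optimal exploration for model-based RL in nonlinear systems," arXiv:2306.09210, 2023.

[7] J. Long and J. Han, "Reinforcement learning with function approximation: From linear to nonlinear," arXiv:2302.09703, 2023.

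[8] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," in *NeurIPS*, 2021.

[9] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[10] C.-T. Lin and E. Tadmor, "$L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions," *Numerische Mathematik*, vol. 87, 2001.

[11] P. Cardaliaguet, "Notes on mean field games," from lectures by P.-L. Lions at the Collège de France, 2013.

[12] P. Mannucci, C. Marchi, C. Mariconda, and N. Tchou, "Non-coercive first order mean field games," arXiv:1811.12710, 2018.

[13] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

[14] H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei, "Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification," arXiv:2410.07533, 2024.

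[15] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, 1993.

[16] A. Sinha, H. Namkoong, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," in *ICLR*, 2018.

[17] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
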